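# Likelihood crossvalidation can make covariate-adjusted precision matrix estimation slow or inconsistent

Claude

*Autonomous unpublished manuscript*

## Summary

Cai et al. (2013) proved convergence rates for a two-stage constrained $\ell_1$ estimator under theoretical tuning, and recommended $L$-fold likelihood crossvalidation in practice. We study how far those rates extend to the recommended procedure, for $n$ Gaussian observations on $p=n^{\alpha+o(1)}$ genes with $\alpha>1$, fixed $L$ and a fine tuning grid.

Suppose first that the regression coefficients are known and that the errors have unit variances, bounded graph degree and bounded spectrum. The elementwise error is then at most
$$n^{-\min\{(\alpha-1)/(L-1),\,1/2\}+o(1)}.$$
A graph with a single, sufficiently strong edge attains this rate in both the elementwise and the spectral norm. Thus the optimal elementwise exponent is guaranteed exactly when $\alpha\geqslant(L+1)/2$.

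When the coefficients are estimated, consistency itself can fail. Our example has an empty graph, genes of unit variance, at most one marker affecting each gene, $\alpha>L$ and superpolynomially many markers. Once the heritability exceeds $1/L$, the coefficient error diverges and an entry of the estimated precision matrix converges to an explicit wrong value.

*Some key words*: Constrained $\ell_1$ minimization; Crossvalidation; Dantzig selector; Gaussian graphical model; Lower bound; Random polytope.

## 1. Introduction

Genetic variants that act on several genes can distort a network inferred from expression data. Cai et al. (2013) removed these effects with a Dantzig selector for each gene (Candès & Tao, 2007), and then applied the estimator of Cai et al. (2011) to the residuals. Their theorems take the two tuning parameters to be sufficiently large multiples of $\{\log(pq)/n\}^{1/2}$, where $q$ is the number of markers. Their §2·4 and their numerical work instead select both parameters by crossvalidating the Gaussian likelihood. The most direct improvement of their results would be to prove the same rates for that choice.

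Some earlier results make this plausible. Crossvalidation has Frobenius norm guarantees for thresholded covariance matrices (Bickel & Levina, 2008), and gives nearly optimal rates for a single lasso regression (Chetverikov et al., 2021). Liu & Luo (2015) obtained a Frobenius rate for a crossvalidated columnwise estimator of the precision matrix, and asked about other norms.

The negative results known to us concern selection. Tuning for prediction admits false edges (Meinshausen & Bühlmann, 2006; Lyu et al., 2024), as Chen et al. (2016) also observed in covariate-adjusted models. Small false edges are compatible with optimal estimation rates. Cai et al. (2016) and Chen et al. (2016) achieved optimal rates with different, self-normalizing procedures, which leaves open the behaviour of the crossvalidated estimator.

In this paper we show that the improvement is impossible in general, and we find the exact elementwise exponent for the second stage. It depends on the number of folds. With $p=n^{3/2}$, five-fold crossvalidation can have error $n^{-1/8+o(1)}$ and ten-fold crossvalidation $n^{-1/18+o(1)}$, whereas theoretical tuning gives $n^{-1/2+o(1)}$. This happens even though the graph is recovered exactly. We then give an example in which the full two-stage procedure is inconsistent.

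## 2. Two-stage estimation with crossvalidated tuning

### 2·1. *Model and estimators*

We observe $n$ independent copies of $(x,y)\in\mathbb R^q\times\mathbb R^p$, where
$$y=\Gamma_0x+z,\qquad z\sim N(0,\Sigma_0),\qquad \Omega_0=(\omega^0_{ij})=\Sigma_0^{-1},$$
and $z$ is independent of $x$. We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for elementwise norms, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{L_\infty}$ for the largest absolute row sum.

Let $S_{xx}$ be the centred sample covariance matrix of $x$, and $S_{xy,j}$ the centred sample covariance of $x$ with gene $j$. Row $j$ of $\hat\Gamma$ is
$$\hat\gamma_j\in\arg\min\{|\gamma|_1:|S_{xy,j}-S_{xx}\gamma|_\infty\leqslant\lambda\}.\tag{1}$$
With $S=n^{-1}\sum_k(y_k-\hat\Gamma x_k)(y_k-\hat\Gamma x_k)^{\rm T}$, the second stage computes
$$\hat\omega_j\in\arg\min\{|v|_1:|Sv-e_j|_\infty\leqslant\tau\}\qquad(j=1,\ldots,p).\tag{2}$$
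The symmetric estimate $\hat\Omega=(\hat\omega_{ij})$ keeps whichever of the two estimates of each entry is smaller in magnitude. Ties in a linear program are broken by any measurable rule that depends only on the data of that program.

### 2·2. *Tuning parameter selection*

Split the sample into $L$ equal folds, so that each training sample has size $\kappa n$ with $\kappa=1-1/L$. Let $\hat\Gamma_{-l}$ and $\hat\Omega_{-l}$ be computed without fold $l$. Let $S^{(l)}$ be the second moment matrix of $y-\hat\Gamma_{-l}x$ on fold $l$, and put
$$\mathcal L_l(\lambda,\tau)={\rm tr}(S^{(l)}\hat\Omega_{-l})-\log\det\hat\Omega_{-l}.$$

Call $(\lambda,\tau)$ *admissible* if (2) is feasible on every training sample and on the full sample, and every $\hat\Omega_{-l}$ is positive definite. These are the pairs for which both the likelihood and the final estimate exist. Admissibility implies $\tau<1$.

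The selected pair $(\hat\lambda,\hat\tau)$ minimizes $\sum_l\mathcal L_l$ over the admissible points of a grid $G_n\times G_n$. From now on, $\hat\Gamma$ and $\hat\Omega$ in our theorems are the full-sample estimates at this pair. When $\Gamma_0$ is known, it replaces $\hat\Gamma$ and only $\tau$ is selected.

*Condition* 1. The number $L\geqslant2$ is fixed. The grid $G_n\subset(0,\infty)$ is deterministic and has $n^{o(1)}$ points. Uniformly, every number in $[1/n,1]$ is within a factor $1+o(1)$ of a grid point.

*Condition* 2. As $n\to\infty$, $\log p/\log n\to\alpha\in(1,\infty)$.

One suitable grid is $\{\exp(-k/\log n):k=0,\ldots,\lceil\log^2n\rceil\}$. In each setting below, admissible points exist with probability tending to one.

## 3. Rates of convergence when the coefficients are known

### 3·1. *Upper bound*

*Condition* 3. The diagonal entries of $\Sigma_0$ equal one. For fixed $d$ and $K$, each row of $\Omega_0$ has at most $d$ nonzero entries, and the eigenvalues of $\Omega_0$ lie in $[1/K,K]$.

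Under this condition, theoretical tuning gives error $O_p\{(\log p/n)^{1/2}\}$ in the elementwise and spectral norms. Define
$$\rho=\frac{\alpha-1}{L-1}=\frac{(\alpha-1)(1-\kappa)}{\kappa},\qquad \omega_{\max}=\max_j\omega^0_{jj},\qquad \tau_*=\left\{\frac{2\omega_{\max}(\alpha-1)\log n}{\kappa n}\right\}^{1/2}.$$

**Theorem 1.** *Suppose that $\Gamma_0$ is known and Conditions 1–3 hold. For every sequence of matrices $\Omega_0$ and every $\varepsilon>0$, with probability tending to one,*
$$|\hat\Omega-\Omega_0|_\infty\leqslant n^{-\min(\rho,1/2)+\varepsilon}.$$
*If also $\alpha>L$, then $\|\hat\Omega-\Omega_0\|_2=O_p\{(\log p/n)^{1/2}\}$.*

In the proof, the likelihood serves only to keep $\hat\tau$ from being too large. The lower bound on $\hat\tau$ comes from feasibility: on a training sample, (2) has no solution for some gene when $\tau$ is appreciably below $\tau_*$. On the full sample this boundary is lower by the factor $\kappa^{1/2}$. The margin between the two boundaries produces the exponent $\rho$.

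### 3·2. *Matching lower bound*

**Theorem 2.** *Suppose that $\Gamma_0$ is known and Conditions 1 and 2 hold. Let $\Sigma_0$ be the identity matrix except for $\sigma_{12}=\sigma_{21}=\phi$, where $\phi\in(0,1)$ is fixed and*
$$1-\phi^2<(\alpha-1)/(2\alpha).\tag{3}$$
*Then $\hat\tau/\tau_*\to1$ in probability, and*
$$|\hat\Omega-\Omega_0|_\infty=n^{-\min(\rho,1/2)+o_p(1)},\qquad \|\hat\Omega-\Omega_0\|_2=n^{-\min(\rho,1/2)+o_p(1)}.$$
*Moreover, $\hat\Omega$ has the same support as $\Omega_0$ with probability tending to one.*

The exponent in Theorem 1 is therefore exact whenever $d\geqslant2$ and $K$ is large enough to allow (3). For $1<\alpha<(L+1)/2$, the crossvalidated estimator loses a power of $n$ in both norms. With the five folds used by Cai et al. (2013), this is the range $1<\alpha<3$. The exponent can be made arbitrarily small by increasing $L$ or by taking $\alpha$ close to one.

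The mechanism is as follows. Each of the $p-2$ isolated genes loses about $\tau^2/2$ in the criterion through shrinkage. Together they outweigh the connected pair and push $\hat\tau$ down to the feasibility boundary. When $\rho<1/2$, the true first column of $\Omega_0$ then violates $n^{1-\rho+o(1)}$ constraints in the final fit. Symmetrization deletes the spurious coefficients that repair these violations, but it leaves the bias that they cause on the diagonal.

## 4. Inconsistency of the two-stage estimator

The first stage has no such protection, because (1) is feasible for every $\lambda>0$. Fix a heritability $h^2\in(0,1)$, with $h>0$, and consider
$$x\sim N(0,I_q),\quad y_1=z_1,\quad y_j=hx_j+z_j\ \ (j\geqslant2),\quad \Sigma_0={\rm diag}(1,1-h^2,\ldots,1-h^2).\tag{4}$$
Every gene and every marker has variance one. The model satisfies the conditions of Cai et al. (2013) with $s_1=s_2=N_q=1$ and $M_p=(1-h^2)^{-1}$. Theoretical tuning therefore gives error $O_p[\{\log(pq)/n\}^{1/2}]$ for $\Gamma_0$ in the matrix $L_\infty$ norm and for $\Omega_0$ in the spectral norm.

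**Theorem 3.** *In model (4), suppose that Conditions 1 and 2 hold with $\alpha>L$, that $\log q/\log n\to\infty$, and that $\log q=o(n^{1/2})$.*

(i) *If $h^2<1/L$, then $\|\hat\Gamma-\Gamma_0\|_{L_\infty}=O_p\{(\log q/n)^{1/2}\}$.*

(ii) *If $h^2>1/L$, then, in probability,*
$$\left(\frac{2\log q}{n}\right)^{1/2}\|\hat\Gamma-\Gamma_0\|_{L_\infty}\to1-\left(\frac{1-h^2}{1-1/L}\right)^{1/2}>0,\qquad \hat\omega_{11}\to\frac{1-1/L}{1-h^2}>1=\omega^0_{11}.$$
*In particular, $\hat\Omega$ is inconsistent in the elementwise and spectral norms.*

With five folds and heritability $0{\cdot}6$, the estimate of $\omega_{11}^0=1$ converges to 2. Crossvalidation matches $\lambda$ to the noise level of the heritable genes. The constraint in (1) then caps the residual variance of every gene, and gene 1 meets the cap by fitting its own noise. Underestimation of a variance through spurious correlation is familiar from Fan et al. (2012). Here crossvalidation itself selects the tuning that causes it.

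A large polynomial number of markers also suffices. For each $\eta>0$ there is a $\beta_0$ such that, if $q=\lfloor n^\beta\rfloor$ with $\beta\geqslant\beta_0$, then $\hat\omega_{11}$ lies within $\eta$ of the limit in (ii) with probability at least $1-\eta$ for all large $n$. Otherwise, a sequence $\beta_k\to\infty$ and rapidly increasing sample sizes $n_k$ would contradict the theorem.

## 5. Extension

The proofs of Theorems 1 and 2 apply unchanged to any fixed number of splits with a common training fraction $\kappa\in(0,1)$. The exponent is then $\rho=(\alpha-1)(1-\kappa)/\kappa$, and the requirement $\alpha>L$ becomes $\rho>1$. Thus, under Condition 3 and with $\Gamma_0$ known, training on a fraction $\kappa<1-1/\alpha$ restores the rate $(\log p/n)^{1/2}$ in both norms. Shao (1993) found that small training samples are also needed for consistent variable selection.

We have not determined the worst-case spectral exponent over Condition 3 when $\alpha\leqslant L$; Theorem 2 gives only a lower bound on that error. Our results are asymptotic and concern tuning parameters shared by all genes. They do not settle the question of Liu & Luo (2015) for separately tuned columns.

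## Appendix

### *Proofs of the theorems*

Put $\xi=(\log n/n)^{1/2}$. Positive constants $c$ and $C$ depend only on fixed parameters. Bounds are asserted on events whose probabilities tend to one, and $o(1)$ terms are uniform over genes and grid points. In arguments about a generic sample, $N\in\{\kappa n,n\}$ is its size, and hats denote estimates from that sample at the tuning values under discussion.

The first lemma is a form of Gluskin's (1989) bound on the inradius of a Gaussian polytope, proved by the net argument of Milman (1971). Its last assertion is the quotient property used by Wojtaszczyk (2010).

**Lemma A1.** *Let the $N\times m$ matrix $W$ have independent $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal, $\|\Sigma\|_2\leqslant K$, $N\to\infty$ and $m\geqslant N^{1+c}$. Let $f(v)$ be the mean of the $N$ largest $|v_i|$, and let $\mu=Ef(v)$ for $v\sim N(0,\Sigma)$. Then $\mu\geqslant\{1-o(1)\}\{2\log(m/N)\}^{1/2}$ and, uniformly in $r\in\mathbb R^N$,*
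$$|W^{\rm T}r|_\infty\geqslant f(W^{\rm T}r)=\{1+o(1)\}\mu|r|_2.$$
*Consequently, every $r$ equals $Wb$ for some $b$ with $|b|_1\leqslant\{1+o(1)\}|r|_2/\mu$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Put $t=\{2(1-\varepsilon)\log(m/N)\}^{1/2}$ and $F^2=\sum_i(|v_i|-t)_+^2$. Then
$$EF^2\geqslant m\,{\rm pr}(|v_1|>t+1)=N(m/N)^{\varepsilon-o(1)}\gg N\log m.$$
The Gaussian Poincaré inequality gives ${\rm var}(F)\leqslant K$, so $F^2/EF^2\to1$ in probability. Since $|v|^2_\infty\leqslant4\log m$, at least $N$ coordinates exceed $t$ in magnitude. Hence $f(v)>t$, which proves the bound on $\mu$.

The norm $f$ is $N^{-1/2}$-Lipschitz. For a unit vector $r$, Gaussian concentration gives
$${\rm pr}\{|f(W^{\rm T}r)-\mu|>\mu^{1/2}\}\leqslant2\exp\{-N\mu/(2K)\}.$$
Take a union bound over a $\mu^{-1}$-net of the sphere with at most $(3\mu)^N$ points. The supremum over the sphere is then at most $(\mu+\mu^{1/2})/(1-\mu^{-1})$, so moving to the net changes $f(W^{\rm T}r)$ by $O(1)$.

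Finally, $|W^{\rm T}r|_\infty$ is the support function of $\{Wb:|b|_1\leqslant1\}$. This set therefore contains the centred ball of radius $\{1-o(1)\}\mu$. □

**Lemma A2.** *If $\tau<1$, $S_{jj}>0$ and $\max_{i\ne j}|S_{ij}|\leqslant\tau S_{jj}$, then the unique solution of (2) is $(1-\tau)e_j/S_{jj}$.*

*Proof.* This vector is feasible. Every feasible $v$ satisfies $1-\tau\leqslant(Sv)_j\leqslant S_{jj}|v|_1$, and equality throughout determines $v$. □

We now assume Conditions 1–3, with $\Gamma_0$ known. Let $Z$ be the $N\times p$ error matrix, so that $S=Z^{\rm T}Z/N$, and let $\omega_j$ be column $j$ of $\Omega_0$. We have $\omega^0_{jj}\geqslant1$ and $\|\Omega_0\|_{L_\infty}\leqslant M=Kd^{1/2}$. Bernstein's inequality gives $|S-\Sigma_0|_\infty\leqslant C\xi$, and the same bound holds for $S^{(l)}$.

For a given $j$, put $u=Z\omega_j$. Let $W$ be $Z$ without column $j$, let $\Sigma_-$ be the covariance matrix of its rows, and put $g=W^{\rm T}u/N$. Since $\Sigma_0\omega_j=e_j$, the vector $u$ is independent of $W$. Also $|g|_\infty\leqslant C\xi$ and $|u|_2^2/N=\omega_{jj}^0+O(\xi)$. Define
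$$k(t)=\#\{i:|g_i|>t\},\qquad b_i(t)={\rm sign}(g_i)(|g_i|-t)_+.$$
The next lemma constructs a feasible point when the true column is infeasible.

**Lemma A3.** *The following statements hold simultaneously for all $j$.*

(a) *For each of $n^{o(1)}$ prescribed functions $w$ of $(u,g)$,*
$$|W^{\rm T}Ww/N-\Sigma_-w|_\infty\leqslant C(\xi^2|w|_1+\xi|w|_2).$$

(b) *For fixed $a,\varepsilon>0$ and $t=(2a\omega_{\max}\log n/N)^{1/2}$, we have $k(t)\leqslant C(1+n^{\alpha-a+\varepsilon})$.*

(c) *For each of $n^{o(1)}$ prescribed values $t\asymp\xi$, if $\zeta=\xi\{1+k(t)\}^{1/2}\leqslant c$, then some $v$ satisfies*
$$|Sv-e_j|_\infty\leqslant(1+C\zeta)t,\qquad |v|_1\leqslant\{1+C\xi+Ck(t)\xi^2\}\{|\omega_j|_1+|\Sigma_-^{-1}b(t)|_1\}.$$

*Proof.* (a) Condition on $u$ and rotate $u/|u|_2$ to the first coordinate. Then
$$W^{\rm T}W=N^2gg^{\rm T}/|u|_2^2+W_\perp^{\rm T}W_\perp,$$
where $W_\perp$ has $N-1$ independent $N(0,\Sigma_-)$ rows and is independent of $(u,g)$. The first term contributes at most $C\xi^2|w|_1$. Apply Bernstein's inequality to the second term, conditionally on $(u,g)$, and take a union bound.

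(b) For small fixed $\eta>0$, put $F^2=\sum_i\{|g_i|-(1-\eta)t\}_+^2$. Given $u$, we have $g\sim N(0,|u|_2^2\Sigma_-/N^2)$, so
$$E(F^2\mid u)\leqslant n^{\alpha-1-a(1-\eta)^2+o(1)}.$$
By Gaussian concentration, $F\leqslant\{E(F^2\mid u)\}^{1/2}+C\xi$ with conditional probability at least $1-p^{-2}$. Now use $k(t)\eta^2t^2\leqslant F^2$.

(c) The matrix $\Sigma_-^{-1}$ is a Schur complement in $\Omega_0$, so its $L_\infty$ norm is at most $M+M^2$. Write $k=k(t)$ and $w=\Sigma_-^{-1}b(t)$. Then $|w|_1\leqslant Ck\xi$ and $|w|_2\leqslant C\zeta$.

Form $v^\circ$ by subtracting $w$ from the coordinates of $\omega_j$ other than $j$, so that $Zv^\circ=u-Ww$. By (a),
$$|(Sv^\circ)_{-j}|_\infty=|g-W^{\rm T}Ww/N|_\infty\leqslant t+C\xi\zeta.$$
Hence $\omega_j^{\rm T}Sv^\circ=\omega_{jj}^0(Sv^\circ)_j+O(\xi)$. On the other hand,
$$\omega_j^{\rm T}Sv^\circ=|u|_2^2/N-g^{\rm T}w=\omega_{jj}^0+O(\xi+k\xi^2).$$
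Thus $(Sv^\circ)_j=1+O(\xi+k\xi^2)$, and we take $v=v^\circ/(Sv^\circ)_j$. □

We also use an argument of Cai et al. (2011). If the solutions of (2) satisfy $|\hat\omega_j|_1\leqslant|\omega_j|_1+D$ for all $j$, with $D\geqslant0$, then
$$|\hat\Omega-\Omega_0|_\infty\leqslant C(\tau+\xi+\xi D),\qquad \|\hat\Omega-\Omega_0\|_{L_\infty}\leqslant C(\tau+\xi+D).\tag{A1}$$
The first bound follows from the identity
$$\hat\omega_j-\omega_j=\Omega_0\{(S\hat\omega_j-e_j)+(\Sigma_0-S)\hat\omega_j\}.$$
For the second, the $\ell_1$ norm of $\hat\omega_j$ outside the support of $\omega_j$ is at most $d|\hat\omega_j-\omega_j|_\infty+D$, and symmetrization cannot increase it.

*Proof of Theorem* 1. *Step* 1. We show that every admissible $\tau$ is at least $\{1-o(1)\}\tau_*$. Take $j$ with $\omega^0_{jj}=\omega_{\max}$, and let $v$ be feasible for column $j$ on a training sample. Then $|W^{\rm T}Zv|_\infty\leqslant N\tau$, so Lemma A1 gives
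$$|Zv|_2\leqslant\{1+o(1)\}N\tau\{2(\alpha-1)\log n\}^{-1/2}.$$
It follows that
$$\omega_{\max}-M\tau\leqslant\omega_j^{\rm T}Sv=u^{\rm T}Zv/N\leqslant\{1+o(1)\}\omega_{\max}\tau/\tau_*.$$
This proves the claim, since $M\tau_*\to0$.

*Step* 2. We show that $\hat\tau\leqslant C\xi$. For a large constant $C_0$ and $C_0\xi\leqslant\tau<1$, the vector $(1-\tau/2)\omega_j$ is feasible on every sample. Put $H=\hat\Omega_{-l}-\Omega_0$. By (A1), $\|H\|_{L_\infty}\leqslant C\tau$.

Column $j$ of $\hat\Omega_{-l}$ has $\ell_1$ norm at most $(1-\tau/2)|\omega_j|_1$. Its $\ell_1$ error on the support of $\omega_j$ is therefore at least $\tau/2$. Hence $p\tau^2/(4d)\leqslant|H|_2^2\leqslant Cp\tau^2$.

Let $\nu_i$ be the eigenvalues of $\Sigma_0^{1/2}H\Sigma_0^{1/2}$. For admissible $\tau$ they lie in $(-1,C]$, and the excess of $\mathcal L_l$ over its value at $\Omega_0$ is
$$\sum_i\{\nu_i-\log(1+\nu_i)\}+{\rm tr}\{(S^{(l)}-\Sigma_0)H\}\geqslant cp\tau^2-Cp\xi\tau.$$
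At a grid point in $[C_0\xi,2C_0\xi]$ we have $\|H\|_2=o(1)$. That point is admissible and its excess is at most $Cp\xi^2$. Comparing the two bounds proves the claim.

*Step* 3. Fix a small $\varepsilon\in(0,\rho)$ and work on the full sample. In Lemma A3(b), take $a$ slightly below $(\alpha-1)/\kappa=\alpha-1+\rho$. This gives $t\leqslant(1-c)\tau_*$ and
$$\max_jk(t)\leqslant\bar k=C(1+n^{1-\rho+\varepsilon}).$$
Then $\zeta\to0$, and by Step 1 the vectors in Lemma A3(c) are feasible at $\hat\tau$. Thus (A1) holds with $D=C\bar k\xi$, and Step 2 yields
$$|\hat\Omega-\Omega_0|_\infty\leqslant C(\xi+\bar k\xi^2),\qquad \|\hat\Omega-\Omega_0\|_2\leqslant C\bar k\xi.$$
The first assertion follows because $\varepsilon$ is arbitrary. If $\alpha>L$, then $\rho>1$, and taking $\varepsilon<\rho-1$ makes $\bar k$ bounded. □

*Proof of Theorem* 2. *Step* 1. We locate $\hat\tau$. Here $\omega_{\max}=\omega^0_{11}=(1-\phi^2)^{-1}$, so (3) gives $\kappa n\tau_*^2\geqslant(4+c)\log p$. On every sample, $S_{jj}=1+o(1)$ and
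$$|S_{ij}|\leqslant\{1+o(1)\}(4\log p/N)^{1/2}\qquad(j\geqslant3,\ i\ne j).$$
Lemma A2 therefore applies to all columns $j\geqslant3$ when $\{1-o(1)\}\tau_*\leqslant\tau<1$, and in particular for every admissible $\tau$. After symmetrization, the estimate consists of a leading $2\times2$ block and the diagonal entries $(1-\tau)/S_{jj}$.

Up to a term free of $\tau$, the criterion $\mathcal L_l$ equals the contribution of the block plus $(p-2)\psi_l(\tau)$, where
$$\psi_l(\tau)=-\tau R_l-\log(1-\tau),\qquad R_l=\frac1{p-2}\sum_{j\geqslant3}S^{(l)}_{jj}/S_{jj}.$$
These ratios are independent, with mean $1+O(1/n)$ and variance $O(1/n)$. Hence $R_l=1+O_p(1/n)$, and $\psi_l'(\tau)\geqslant\tau/2$ for $\tau\geqslant\tau_*$. The block contributes at least $2+\log\det S^{(l)}_{1:2,1:2}\geqslant-C$ whenever it is positive definite.

Fix $\varepsilon>0$ and take a grid point $\tau_0=\{1+\varepsilon+o(1)\}\tau_*$. Apply Lemma A3 with $t=(1+\varepsilon/2)\tau_*$. On every sample the corresponding $a$ exceeds $\alpha-1$, so $k(t)\leqslant n^{1-c}$. Thus (2) is feasible at $\tau_0$, and (A1) shows that the block is within $o(1)$ of its true value. Hence $\tau_0$ is admissible and its block contributes $O(1)$.

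Every admissible $\tau\geqslant(1+2\varepsilon)\tau_*$ therefore has a criterion exceeding that of $\tau_0$ by at least $cp\tau_*^2-C$, which tends to infinity. Together with Step 1 of the preceding proof, this gives $\hat\tau/\tau_*\to1$.

Theorem 1 and the block structure now give both upper bounds and exact support recovery. Some $j\geqslant3$ has $S_{jj}\geqslant1$, so the elementwise error is at least $\hat\tau$. This finishes the case $\rho\geqslant1/2$.

*Step* 2. Suppose that $\rho<1/2$. Work on the full sample with $j=1$, so that $\Sigma_-=I$, and write $\tau=\hat\tau$. We apply Lemma A3 to all grid points in $[\tau_*/2,2\tau_*]$, so its conclusions hold at this random value.

Given $u$, the count $k(t)$ is binomial. Gaussian tail estimates, binomial concentration and monotonicity in $t$ give $k(t)=n^{1-\rho+o(1)}$ whenever $t/\tau_*\to1$. Put $B=|b(\tau)|_1$. For every fixed $\varepsilon>0$,
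$$\varepsilon\tau\,k\{(1+\varepsilon)\tau\}\leqslant B\leqslant C\xi k(\tau).$$
The same estimates therefore give $B=n^{1/2-\rho+o(1)}$, which tends to infinity.

Take $t=(1-n^{-\rho/4})\tau$ in Lemma A3(c). Since $\zeta=n^{-\rho/2+o(1)}$, the resulting vector is feasible at $\tau$. Moreover,
$$|b(t)|_1\leqslant B+n^{-\rho/4}\tau k(t)=\{1+o(1)\}B.$$
Thus $|\hat\omega_1|_1\leqslant\{1+o(1)\}B$.

Write $\hat\omega_1=A\omega_1-(0,\hat b^{\rm T})^{\rm T}$, where $A=\hat\omega_{11}/\omega^0_{11}$. Theorem 1 gives $|A-1|\leqslant n^{-\rho+o(1)}$, so
$$|\hat b|_1\leqslant\{1+o(1)\}B.\tag{A2}$$

Put $s_i={\rm sign}(g_i)I(|g_i|>\tau)$. The constraints include $|Ag-W^{\rm T}W\hat b/n|_\infty\leqslant\tau$. Taking the inner product with $s$ gives
$$s^{\rm T}W^{\rm T}W\hat b/n\geqslant A\{B+\tau k(\tau)\}-\tau k(\tau)=\{1-o(1)\}B.$$
Lemma A3(a) gives $|W^{\rm T}Ws/n-s|_\infty=o(1)$. With (A2), this yields $s^{\rm T}\hat b\geqslant\{1-o(1)\}B$.

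Consequently, the coordinates with $s_i\hat b_i>0$ carry $\ell_1$ mass $\{1+o(1)\}B$, and the others carry $o(B)$. On the former, $g_i\hat b_i\geqslant\tau|\hat b_i|$. Since $|g|_\infty\leqslant C\tau$,
$$g^{\rm T}\hat b\geqslant\{1-o(1)\}\tau B=n^{-\rho+o(1)}.$$

Finally, feasibility gives
$$\omega^0_{11}+O(\xi)=\omega_1^{\rm T}S\hat\omega_1=A|u|_2^2/n-g^{\rm T}\hat b.$$
Therefore $\hat\omega_{11}-\omega_{11}^0=g^{\rm T}\hat b+O(\xi)\geqslant n^{-\rho+o(1)}$. □

We turn to model (4), under the assumptions of Theorem 3. Put $\sigma=(1-h^2)^{1/2}$, $\sigma_1=1$ and $\sigma_j=\sigma$ for $j\geqslant2$. From now on,
$$t=(2\log q)^{1/2},\qquad \lambda_*=\sigma t(\kappa n)^{-1/2}.$$
The assumptions on $q$ give $\xi=o(\lambda_*)$, $\lambda_*^2=o(\xi)$ and $\lambda_*^2=o(t^{-2})$.

To handle centring, multiply the data matrix of a sample by an orthogonal matrix with last row $N^{-1/2}(1,\ldots,1)$. The rows remain independent observations from the model. Let $X$ and $Z$ contain the first $N-1$ rows of markers and errors, with columns $X_i$ and $Z_j$, and let $(x^\circ,z^\circ)$ be the last row.

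Write $\Delta=\hat\Gamma-\Gamma_0$, with rows $\delta_j$. Put $r_j=Z_j-X\delta_j$ and $r^\circ=z^\circ-\Delta x^\circ$. The constraint in (1) is $|X^{\rm T}r_j|_\infty\leqslant N\lambda$, and
$$S_{ij}=(r_i^{\rm T}r_j+r^\circ_ir^\circ_j)/N.$$

Gaussian tail bounds give
$$|X^{\rm T}X/N-I|_\infty=o(1),\qquad |Z^{\rm T}Z/N-\Sigma_0|_\infty+\max_{i,j\leqslant p}|X_i^{\rm T}Z_j|/N\leqslant C\xi.$$
Since $\log p=o(\log q)$, they also give $|X^{\rm T}Z_j|_\infty\leqslant\{1+o(1)\}t|Z_j|_2$ for all $j$. Lemma A1 applies to $X$ with $\mu\geqslant\{1-o(1)\}t$.

**Lemma A4.** *Let $\theta_j=\lambda N^{1/2}/(\sigma_jt)$ and $\bar\theta_j=\min(\theta_j,1)$, and fix $\varepsilon>0$.*

(a) *If $\theta_j\geqslant1+\varepsilon$, then $\delta_j=0$ when $j=1$, and $\delta_j=-\{1+o(1)\}\min(\lambda,h)e_j$ when $j\geqslant2$.*

(b) *If $\theta_j\leqslant2$, then*
$$|\delta_j|_1\leqslant\{1-\bar\theta_j+o(1)\}|Z_j|_2/t,\qquad |r_j-\bar\theta_jZ_j|_2^2\leqslant\{\theta_j^2-\bar\theta_j^2+o(1)\}|Z_j|_2^2.$$
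*If $\theta_j\leqslant1$, then $Z_j^{\rm T}X\delta_j=\{1-\theta_j+o(1)\}|Z_j|_2^2$, and the first bound is an equality.*

(c) *Almost surely, $\delta_j$ has at most $N$ nonzero entries.*

*Proof.* (a) We have $|X^{\rm T}Z_j|_\infty/N\leqslant\lambda/(1+\varepsilon/2)$, so zero is feasible for gene 1. For $j\geqslant2$, consider
$$\gamma=\left(h+\frac{X_j^{\rm T}Z_j-N\lambda}{|X_j|_2^2}\right)_+e_j.$$
Its error has the stated form because $\xi=o(\lambda)$. It satisfies constraint $j$ by construction. It satisfies the other constraints because $|X^{\rm T}X/N-I|_\infty=o(1)$. If $\gamma\ne0$, constraint $j$ alone shows that it is the unique minimizer, as in Lemma A2.

(b) Lemma A1 and the constraint give $|r_j|_2\leqslant\{1+o(1)\}\theta_j|Z_j|_2$. Also, a residual of the form $\{1-o(1)\}\bar\theta_jZ_j$ satisfies the constraint. By Lemma A1, this residual can be produced by adding to the true coefficients a vector of $\ell_1$ norm at most $\{1-\bar\theta_j+o(1)\}|Z_j|_2/t$.

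Minimality now proves the first bound, since the true coefficients have $\ell_1$ norm at most $1=o(N^{1/2}/t)$. Hence
$$Z_j^{\rm T}r_j\geqslant|Z_j|_2^2-|X^{\rm T}Z_j|_\infty|\delta_j|_1\geqslant\{\bar\theta_j-o(1)\}|Z_j|_2^2.$$
Expanding the square proves the second bound. When $\theta_j\leqslant1$, that bound determines $Z_j^{\rm T}X\delta_j=Z_j^{\rm T}(Z_j-r_j)$. Hölder's inequality then gives the matching lower bound on $|\delta_j|_1$.

(c) The vector $\hat\gamma_j$ has the least $\ell_1$ norm among all vectors with the same fitted values. By duality, the signed columns of $X$ on its support lie in one affine hyperplane of $\mathbb R^{N-1}$. Almost surely, no $N$ distinct columns do so for any choice of signs. The true row adds at most one nonzero entry. □

The last row is independent of $\Delta$, so $|r_j^\circ|\leqslant C(1+|\delta_j|_2)(\log n)^{1/2}$. By Lemma A4, this is always $o(N^{1/2})$, and it is $O\{(\log n)^{1/2}\}$ in case (a).

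Suppose that $\lambda=O(\lambda_*)$ and that genes $2,\ldots,p$ are in case (a). Then, for $i,j\geqslant2$,
$$\begin{gathered}S_{ij}=Z_i^{\rm T}Z_j/N+o(\xi),\qquad S_{11}=|r_1|_2^2/N+o(1),\\ |S_{1j}|\leqslant\{1+o(1)\}\sigma|r_1|_2(2\log p)^{1/2}/N+o(\xi).\end{gathered}\tag{A3}$$
For the last bound, $Z_j$ is independent of $r_1$, the grid has $n^{o(1)}$ points, and $|r_1^{\rm T}X\delta_j|/N\leqslant C\lambda^2$.

*Proof of Theorem* 3. Put $\mathcal L^*=p+\log\det\Sigma_0$. Given a training sample, the $m=n/L$ validation residuals are independent $N(0,V)$, where $V=\Sigma_0+\Delta\Delta^{\rm T}$.

*Step* 1. We evaluate a reference pair. Fix a small $\varepsilon>0$ and take grid points
$$\lambda_0=\{1+2\varepsilon+o(1)\}\lambda_*,\qquad \tau_0=\{C_1+o(1)\}\xi.$$
On every sample, genes $2,\ldots,p$ are in case (a) of Lemma A4. Since $h^2\ne1/L$ and $\varepsilon$ is small, $\theta_1$ is bounded away from both zero and one.

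Lemma A4 and (A3) show that the diagonal entries of $S$ are of order one and its other entries are $O(\xi)$. For large $C_1$, Lemma A2 shows that the pair is admissible and that its estimates are diagonal, with entries $(1-\tau_0)/S_{jj}$.

On a training sample, for $j\geqslant2$, we have $V_{jj}=\sigma^2+\{1+o(1)\}\lambda_0^2$ and $\hat\omega_{jj}V_{jj}=1+O(\xi)$. The contribution of gene $j$ to $\mathcal L_l$ thus has conditional mean $1+\log V_{jj}+O(\xi^2)$. These contributions are conditionally independent, each with variance $O(1/n)$.

Gene 1 contributes $O_p(1+|\delta_1|_2^2)=O_p(n)$, which is $o_p(p\lambda_*^2)$ because $\alpha>2$. Hence
$$\mathcal L_l(\lambda_0,\tau_0)=\mathcal L^*+\{(1+2\varepsilon)^2+o(1)\}p\lambda_*^2/\sigma^2.\tag{A4}$$

*Step* 2. We bound the criterion at every admissible pair. Let $a_i>0$ be the eigenvalues of $V^{1/2}\hat\Omega_{-l}V^{1/2}$. Then
$$\mathcal L_l=\log\det V+\sum_i(a_iw_i-\log a_i),$$
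where the $w_i$ are conditionally independent $\chi_m^2/m$ variables. Each summand is at least $1+\log w_i$. The mean and variance of $\sum_i\log w_i$ are both $O(p/n)$. Chebyshev's inequality and a union bound over the grid give
$$\mathcal L_l(\lambda,\tau)\geqslant p+\log\det V-Cp/n.\tag{A5}$$
The last term is $o(p\lambda_*^2)$.

*Step* 3. We exclude $\lambda\geqslant(1+3\varepsilon)\lambda_*$. By Lemma A4(a), the submatrix of $V$ for genes $2,\ldots,p$ is diagonal, with entries at least $\sigma^2+\{(1+3\varepsilon)^2-o(1)\}\lambda_*^2$. Its Schur complement is at least one, because $V\succeq\Sigma_0$. Thus the lower bound (A5) exceeds (A4).

*Step* 4. We exclude $\lambda\leqslant(1-\varepsilon)\lambda_*$. The argument is related to the lower bound for sparse interpolation of Chatterji & Long (2022), but we also need different genes to overfit in different directions.

Let $U_j$ be the union of the supports of the $\delta_i$ with $i\ne j$. It has at most $pN$ elements, and $Z_j$ is independent of $(X,U_j)$. Therefore
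$$\max_{i\in U_j}|X_i^{\rm T}Z_j|\leqslant C(N\log n)^{1/2}=o(tN^{1/2}).$$
Here $\theta_j\leqslant1-\varepsilon$ for every $j$. Lemma A4(b) gives $Z_j^{\rm T}X\delta_j\geqslant cN$ and $|\delta_j|_1\leqslant CN^{1/2}/t$. The coordinates in $U_j$ contribute only $o(N)$ to this inner product, so $\delta_j$ has $\ell_1$ norm at least $cN^{1/2}/t$ outside $U_j$.

By Lemma A4(c), the squared $\ell_2$ norm of $\delta_j$ outside $U_j$ is at least $ct^{-2}$. No other row of $\Delta$ uses these columns. Hence $\Delta\Delta^{\rm T}\succeq ct^{-2}I$, and (A5) gives $\mathcal L_l\geqslant\mathcal L^*+cpt^{-2}$. This exceeds (A4).

Since $\varepsilon$ is arbitrary, $\hat\lambda/\lambda_*\to1$ in probability. On the full sample, $\theta_j\to\kappa^{-1/2}>1$ for $j\geqslant2$, and $\theta_1\to\sigma\kappa^{-1/2}$. The last limit is below one exactly when $h^2>1/L$. Lemma A4 now proves (i) and the first limit in (ii). In case (ii), it also combines with (A3) to give $S_{11}\to\sigma^2/\kappa$.

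*Step* 5. We show that $\hat\tau\to0$. On a training sample at $\hat\lambda$, Lemma A4(b) gives
$$|r_j-Z_j|_2=o(N^{1/2})\quad(j\geqslant2),\qquad |r_1-\sigma Z_1|_2=o(N^{1/2}).$$
Thus $|S-\sigma^2I|_\infty=o(1)$. If $\hat\tau\geqslant\eta$ for a fixed $\eta>0$, Lemma A2 applies to every column. Since $S^{(l)}_{jj}\geqslant\{1-o(1)\}V_{jj}\geqslant\{1-o(1)\}\sigma^2$, we obtain
$$\mathcal L_l\geqslant p\{1-\hat\tau-\log(1-\hat\tau)+\log\sigma^2-o(1)\}\geqslant\mathcal L^*+p\{\eta^2/2-o(1)\}.$$
This exceeds (A4), a contradiction.

*Step* 6. We identify the first column on the full sample in case (ii). Let $R$ be the $n\times p$ matrix of all residuals, with columns $R_j$. For $j\geqslant2$, the vector $R_j$ is the error vector of gene $j$ plus $o(1)$ times the vector of marker $j$.

Apply Lemma A1 separately to the standardized errors and to the markers indexed by $3,\ldots,p$. Both have the same $\mu$, and $f$ is a norm that is monotone in the absolute coordinates. Hence, uniformly in $r$,
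$$\max_{j\geqslant3}|R_j^{\rm T}r|\geqslant\{\sigma-o(1)\}\{2(\alpha-1)\log n\}^{1/2}|r|_2.$$
Take $r=R\hat\omega_2$. The left side is at most $n\hat\tau$, while
$$1-\hat\tau\leqslant R_2^{\rm T}r/n\leqslant\{\sigma+o(1)\}n^{-1/2}|r|_2.$$
Therefore $\hat\tau\geqslant\{1-o(1)\}\{2(\alpha-1)\log n/n\}^{1/2}$.

On the other hand, (A3) and $S_{11}\to\sigma^2/\kappa$ give
$$\max_{j\geqslant2}|S_{1j}|/S_{11}\leqslant\{1+o(1)\}(2\kappa\alpha\log n/n)^{1/2}.$$
Since $\alpha>L$ is equivalent to $\kappa\alpha<\alpha-1$, Lemma A2 applies to column 1. It follows that $\hat\omega_{11}=(1-\hat\tau)/S_{11}\to\kappa/\sigma^2$. □
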